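\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\MISE}{MISE}

\title[Parametric estimation of non-smooth functions]{Parametric estimation of non-smooth functions of a parameter: a doubling law for the plug-in risk and application to quantile inequality curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A function of an unknown parameter, such as an inequality curve, is usually estimated by plugging in an efficient estimator of the parameter. We find the asymptotic cost of this practice without assuming any smoothness of the function. The model is regular and finite-dimensional, and the squared error is integrated against a smooth, compactly supported weight. The function takes values in a Hilbert space, is square integrable, and is not locally constant where the weight is positive. The parameter estimator has bounded normalised moments and obeys a local limit theorem, which a negligible randomisation can always ensure. We prove that the plug-in risk with $n$ observations is asymptotically twice the smallest risk attainable with $2n$ observations. A Gaussian average of plug-in estimators attains the smallest risk. The plug-in estimator itself does so if and only if the spectrum of the weighted function has a slowly varying truncated second moment. For the quantile Zenga and $D$ curves we also obtain local minimax results. In the Weibull model with an unknown proportion of zeros in $(0,1/2)$, the maximum likelihood plug-in estimator is optimal for shape $\beta\le2$, while for $\beta>2$ every plug-in estimator loses at least the factor $2^{1/2-1/\beta}$.
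\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Inequality curves built from ratios of quantiles require no moments, which makes them suitable for heavy-tailed data. Two of them, originating in the work of Prendergast and Staudte \cite{PS2018}, are the quantile Zenga and $D$ curves. For a nonnegative random variable with cumulative distribution function (cdf) $F_\theta$ and quantile function $Q_\theta$ they are
\begin{equation*}
qZ(p;Q_\theta)=1-\frac{Q_\theta(p/2)}{Q_\theta((1+p)/2)},\qquad
qD(p;Q_\theta)=1-\frac{Q_\theta(p/2)}{Q_\theta(1-p/2)},\qquad p\in(0,1).
\end{equation*}
Jokiel-Rokita and Pi\k{a}tek estimated them nonparametrically \cite{JP2023} and from grouped data \cite{JP2026}. Pi\k{a}tek \cite{P2023} introduced minimum distance (MD) estimators and compared them, in terms of the mean integrated squared error (MISE), with plug-in estimators based on the maximum likelihood (ML) method. In his Weibull simulations the likelihood plug-in estimators were the best, and he suggested that the same may happen in many other problems in which a function of the parameter is estimated.

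We determine when this is so. For a differentiable function $\gamma(\theta)$, the optimality of the ML plug-in estimator is the classical theorem of H\'ajek and Le Cam (see Chapter 8 in \cite{vdV1998}, and \cite{GL1995} for integrated risk). Without differentiability, regular estimators in general do not exist \cite{vdV1991,HP2012}. Song \cite{Song2014} found locally asymptotically minimax estimators for a class of Lipschitz functions with kinks, and Fang \cite{Fang2014} optimised over plug-in estimators of directionally differentiable functions. Takatsu and Kuchibhotla \cite{TK2024} gave minimax lower bounds which do not require differentiability. Quantile curves can be much rougher than a kink: for count data the map $\theta\mapsto qZ(\cdot;Q_\theta)\in L^2(0,1)$ is typically H\"older continuous of order $1/2$ and no better.

Our main result gives the exact asymptotic risks for every square integrable $\gamma$ which is not locally constant on the region of interest. The model is regular, and the risk is integrated over $\theta$ against a smooth, compactly supported weight. Let $B_n$ be the smallest such risk among all estimators based on $n$ observations. If $\hat\theta_n$ is efficient, has bounded normalised moments and obeys a local limit theorem, then
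\begin{equation}\label{eq:intro}
\text{risk of }\gamma(\hat\theta_n)\ \sim\ 2B_{2n}.
\end{equation}
We call this the doubling law. We show that the plug-in estimator is optimal exactly when $nB_n$ varies slowly, and we translate this into a condition on $\gamma$ and the weight in which the model does not appear. The risk $B_n$ is always attained, asymptotically, by averaging $\gamma$ over the estimated normal distribution of $\hat\theta_n$.

This averaging is a parametric form of Breiman's bagging \cite{Breiman1996}. The closest earlier calculation known to us is that of B\"uhlmann and Yu \cite{BY2002}, who showed that bagging changes the risk of an indicator at first order. We also use the familiar fact that a draw from the posterior has twice the Bayes risk (compare \cite{Cover1968}). Our proofs compare double integrals of squared increments, of the kind used by Bourgain, Brezis and Mironescu \cite{BBM2001} to describe Sobolev spaces. The main difficulty is that $B_n$ may be as small as $1/n$. The Bernstein--von Mises theorem, which has an additive error, is therefore not sufficient, and all errors must be bounded relative to the risk itself.

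The assumptions and the estimators are set out in Section \ref{sec:est}. The doubling law and the criterion of optimality are proved in Section \ref{sec:prop}. Section \ref{sec:curves} deals with the risk at a fixed parameter and with quantile curves that have jumps. Section \ref{sec:weibull} is devoted to Weibull data containing zeros. Section \ref{sec:concl} gives the conclusions.

\section{Averaged plug-in estimator}\label{sec:est}
Let $X_1,\dots,X_n$ be independent with density $f_\theta$, where $\theta$ lies in a bounded open set $\Theta\subset\R^d$. Let $\hat\theta_n$ be an estimator with values in $\R^d$, possibly randomised. Under $P_\theta$ we write $T_n=\sqrt n(\hat\theta_n-\theta)$. Unless stated otherwise, $\eps=n^{-1/2}$. We use the following assumptions.
\begin{itemize}
\item[(A1)] The map $\theta\mapsto\sqrt{f_\theta}$ is continuously differentiable in $L^2$. The Fisher information has an inverse $\Sigma(\theta)$, which extends to a uniformly continuous function on $\R^d$ whose values are symmetric matrices with eigenvalues in some $[a_1,a_2]\subset(0,\infty)$.
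\item[(A2)] If $\theta_n\to\theta\in\Theta$, then $T_n\xrightarrow{d}N(0,\Sigma(\theta))$ under $P_{\theta_n}$. For every $q>0$ and every compact $K\subset\Theta$ we have $\limsup_n\sup_{\theta\in K}\E_\theta|T_n|^q<\infty$.
\end{itemize}
The extension in (A1) exists whenever $\Theta$ is relatively compact in the parameter set of a regular model. Assumption (A2) is the usual conclusion of the theory of ML and Bayes estimators (see Chapter III in \cite{IH1981}). Denote by $\varphi_{\theta,s}$ the density of $N(0,s\Sigma(\theta))$ and put $\varphi_\theta=\varphi_{\theta,1}$.

The object of estimation is a measurable function $\gamma$ from $\Theta$ to a real separable Hilbert space $\mathcal H$, with $\|\gamma\|_2^2=\int_\Theta\|\gamma(\theta)\|^2\,d\theta<\infty$. We set $\gamma=0$ outside $\Theta$. The plug-in estimator and the \emph{averaged plug-in estimator} are
\begin{equation*}
\hat\gamma_n=\gamma(\hat\theta_n),\qquad
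\bar\gamma_n=\int\gamma(\hat\theta_n+\eps z)\,\varphi_{\hat\theta_n}(z)\,dz .
\end{equation*}

If $\hat\theta_n$ is discrete, then $\hat\gamma_n$ depends only on the values of $\gamma$ on a null set. A statement about $\hat\gamma_n$ which covers all measurable $\gamma$ therefore needs one more assumption.
\begin{itemize}
\item[(A3)] Under $P_\theta$ the vector $T_n$ has a density $g_{n,\theta}$, and for every compact $K\subset\Theta$
\[
\sup_{\theta\in K}\sup_{h\in\R^d}(1+|h|)^{d+3}|g_{n,\theta}(h)-\varphi_\theta(h)|\to0 .
\]
\end{itemize}
It is not needed for $\bar\gamma_n$, nor in Sections \ref{sec:curves} and \ref{sec:weibull}. It can be replaced by a condition on $\gamma$ (Remark \ref{rem:noA3}), and it can always be arranged.

\begin{lemma}\label{lem:jitter}
Assume (A1) and (A2). Let $W$ be independent of $\hat\theta_n$ and of the data, with a continuous density $\psi$ supported in the unit ball. There are $\tau_n\to0$ such that $\hat\theta_n+\tau_n\eps W$ satisfies (A2) and (A3).
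\end{lemma}
\begin{proof}
For fixed $\tau\le1$, the density of $T_n+\tau W$ is $\E_\theta\,\tau^{-d}\psi((h-T_n)/\tau)$. By (A2) it converges, uniformly for $\theta\in K$ and bounded $h$, to the convolution of $\varphi_\theta$ with the law of $\tau W$. For large $n$ it is at most $C(1+|h|)^{-d-4}$, with $C$ depending on $\tau$ and $K$. Hence the convergence holds in the norm of (A3). As $\tau\to0$, the limit tends to $\varphi_\theta$ in the same norm. A diagonal argument over $\tau=1/k$ and a sequence of compact sets exhausting $\Theta$ gives $\tau_n$. Property (A2) is preserved because $\tau_n\to0$.
\end{proof}

Fix a probability density $w=v^2$, where $v\ge0$ is continuously differentiable on $\R^d$ and has compact support $K\subset\Theta$. For an estimator $\delta$ with values in $\mathcal H$, define
\begin{equation*}
R_n(\delta)=\int\E_\theta\|\delta-\gamma(\theta)\|^2\,w(\theta)\,d\theta,\qquad B_n=\inf_\delta R_n(\delta).
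\end{equation*}
For $\mathcal H=L^2(0,1)$, $R_n$ is a weighted average of the MISE. The estimator $\bar\gamma_n$ does not depend on $w$, and $w$ may be concentrated near any point. All the risks will be expressed through one function,
\begin{equation*}
D(t)=\iint\|\gamma(\theta+\sqrt t\,h)-\gamma(\theta)\|^2\,\varphi_\theta(h)\,w(\theta)\,dh\,d\theta .
\end{equation*}
We call $\gamma$ \emph{nondegenerate} if there is an open ball in $\{w>0\}$ on which $\gamma$ is not almost everywhere constant.

\section{Properties of the estimators}\label{sec:prop}
In this section (A1) and (A2) are assumed. Let $\widehat{v\gamma}$ be the unitary Fourier transform of $v\gamma$, and put
\begin{gather*}
\mu(d\xi)=\|\widehat{v\gamma}(\xi)\|^2d\xi,\qquad
\Psi_k(t)=\int\min\{1,t|\xi|^2\}^k\,\mu(d\xi)\quad(k=1,2),\\
M(t)=D(t)+t\|\gamma\|_2^2,\qquad w_\eps=w+\eps^2 .
\end{gather*}
The symbol $\asymp$ means that a ratio is bounded away from zero and infinity. By (A1), $\varphi_\theta$ is bounded below by a constant multiple of the $N(0,a_1\mathrm{Id})$ density, and above by a constant multiple of the $N(0,a_2\mathrm{Id})$ density. We refer to this as the Gaussian comparison.

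\begin{lemma}\label{lem:mod}
We have $M(t)\asymp\Psi_1(t)+t\|\gamma\|_2^2$ and, for all $\eps>0$ and $h\in\R^d$,
\begin{equation}\label{eq:mod}
\int\|\gamma(\theta+\eps h)-\gamma(\theta)\|^2\,w_\eps(\theta)\,d\theta\le C(1+|h|)^2M(\eps^2),
\end{equation}
with constants independent of $\gamma$ and $\mathcal H$. In particular, $M(st)\asymp M(t)$ for fixed $s>0$. For a fixed nondegenerate $\gamma$ we have $D(t)\asymp M(t)\asymp\Psi_1(t)$ as $t\to0$.
\end{lemma}
\begin{proof}
Let $J(h)=\int\|\gamma(\theta+h)-\gamma(\theta)\|^2w(\theta)\,d\theta$. Since $v$ is Lipschitz, Plancherel's theorem gives
\[
\Big|J(h)^{1/2}-\Big(\int2(1-\cos h\cdot\xi)\,\mu(d\xi)\Big)^{1/2}\Big|\le C|h|\,\|\gamma\|_2 .
\]
Thus $J(\sqrt t\,h)\le C(1+|h|)^2(\Psi_1(t)+t\|\gamma\|_2^2)$. The Gaussian comparison now yields
\[
c\int(1-e^{-a_1t|\xi|^2/2})\,\mu(d\xi)-Ct\|\gamma\|_2^2\le D(t)\le C(\Psi_1(t)+t\|\gamma\|_2^2).
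\]
This proves the first claim. The left side of \eqref{eq:mod} is at most $J(\eps h)+4\eps^2\|\gamma\|_2^2$, which proves the second.

If $\gamma$ is nondegenerate, there are $e\in\mathcal H$ and a smooth $\chi$ with compact support in $\{w>0\}$ such that $b=\int\langle\gamma,e\rangle\nabla\chi\,d\theta\ne0$. Then
\[
\int\chi(\theta)\langle\gamma(\theta+\eps h)-\gamma(\theta),e\rangle\,d\theta=-\eps\,h\cdot b+o(\eps).
\]
By the Cauchy--Schwarz inequality, $\liminf_{\eps\to0}J(\eps h)/\eps^2\ge c(h\cdot b)^2$. The Gaussian comparison and Fatou's lemma give $\liminf_{t\to0}D(t)/t>0$. Also $\Psi_1(t)\ge t\Psi_1(1)>0$ for $t\le1$. The term $t\|\gamma\|_2^2$ can therefore be absorbed on both sides.
\end{proof}

For a kernel $k(\theta,h)$ put
\[
\mathcal E_\eps(k)=\iint\|\gamma(\theta+\eps h)-\gamma(\theta)\|^2\,k(\theta,h)\,d\theta\,dh .
\]
The kernel $w(\theta)\varphi_{\theta,s}(h)$ gives $D(s\eps^2)$. We call a family $k_\eps$ \emph{negligible} if
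\[
\sup_{\theta,h}\,(1+|h|)^{d+3}\,|k_\eps(\theta,h)|/w_\eps(\theta)\to0\qquad\text{as }\eps\to0 .
\]
By \eqref{eq:mod}, a negligible family satisfies
\begin{equation}\label{eq:negl}
\mathcal E_\eps(|k_\eps|)\le o(1)\,M(\eps^2),
\end{equation}
where $o(1)$ does not depend on $\gamma$ or $\mathcal H$. It remains to write each risk in the form $\mathcal E_\eps(k)$ and to identify $k$ up to a negligible family. The next lemma controls the edge of the support of $w$.

\begin{lemma}\label{lem:weight}
We have $w_\eps(\theta+\eps u)\le C(1+|u|)^2w_\eps(\theta)$. Moreover, $|w(\theta+\eps u)-w(\theta)|=o(w_\eps(\theta))$ as $\eps\to0$, uniformly for $\theta\in\R^d$ and bounded $u$.
\end{lemma}
\begin{proof}
The first claim holds because $v$ is Lipschitz. For the second it suffices to show that $|v(\theta+\eps u)-v(\theta)|=o(v(\theta)+\eps)$. Where $v(\theta)\ge\sqrt\eps$, this again follows from the Lipschitz property. Elsewhere $v=O(\sqrt\eps)$ on the segment from $\theta$ to $\theta+\eps u$. The gradient of $v$ is continuous, has compact support and vanishes at the zeros of $v$, because $v\ge0$. Hence it is uniformly $o(1)$ on such segments.
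\end{proof}

\begin{lemma}\label{lem:upper}
We have $R_n(\bar\gamma_n)=\frac12D(2/n)+o(1)M(1/n)$, uniformly in $\gamma$ and $\mathcal H$.
\end{lemma}
\begin{proof}
Given $\hat\theta_n$, let $\theta'$ and $\theta''$ be independent with distribution $N(\hat\theta_n,\Sigma(\hat\theta_n)/n)$. Then
\begin{equation}\label{eq:bv}
\E_\theta\|\bar\gamma_n-\gamma(\theta)\|^2=\E_\theta\|\gamma(\theta')-\gamma(\theta)\|^2-\tfrac12\E_\theta\|\gamma(\theta')-\gamma(\theta'')\|^2 .
\end{equation}
The pair $\big((\theta'-\theta)/\eps,(\theta''-\theta')/\eps\big)$ has the density
\[
\alpha_n(\theta;u,h)=\E_\theta\big[\varphi_{\hat\theta_n}(u-T_n)\,\varphi_{\hat\theta_n}(u+h-T_n)\big].
\]
By (A2), it converges, uniformly for $\theta\in K$ and bounded $(u,h)$, to
\[
\alpha(\theta;u,h)=\int\varphi_\theta(u-z)\,\varphi_\theta(u+h-z)\,\varphi_\theta(z)\,dz .
\]
The marginal densities of $\alpha$ in $u$ and in $h$ are both $\varphi_{\theta,2}$. For every $q$, the product inside the expectation is at most $C_q(1+|T_n|)^q(1+|u|)^{-q}(1+|h|)^{-q}$. So for large $n$
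\begin{equation}\label{eq:tails}
\sup_{\theta\in K}\alpha_n(\theta;u,h)+\sup_{\theta\in\R^d}\alpha(\theta;u,h)\le C_q(1+|u|)^{-q}(1+|h|)^{-q}.
\end{equation}

Integrate \eqref{eq:bv} against $w$, and in the second term take $\theta'$ as the new variable of integration. We get $R_n(\bar\gamma_n)=\mathcal E_\eps(k_1)-\frac12\mathcal E_\eps(k_2)$, where
\[
k_1(\theta,u)=w(\theta)\int\alpha_n(\theta;u,h)\,dh,\qquad
k_2(\theta,h)=\int w(\theta-\eps u)\,\alpha_n(\theta-\eps u;u,h)\,du .
\]
The convergence of $\alpha_n$ and \eqref{eq:tails} show that $k_1(\theta,u)-w(\theta)\varphi_{\theta,2}(u)$ is negligible. Next,
\begin{align*}
k_2(\theta,h)-w(\theta)\varphi_{\theta,2}(h)
&=\int w(\theta-\eps u)\big[\alpha_n(\theta-\eps u;u,h)-\alpha(\theta;u,h)\big]\,du\\
&\quad+\int\big[w(\theta-\eps u)-w(\theta)\big]\alpha(\theta;u,h)\,du .
\end{align*}
For bounded $(u,h)$ both integrands are uniformly $o(w_\eps(\theta))$, by Lemma \ref{lem:weight} and the uniform continuity of $\Sigma$. For all $(u,h)$ they are at most $Cw_\eps(\theta)(1+|u|)^{2-q}(1+|h|)^{-q}$ in absolute value. Taking $q=d+4$ shows that this difference is negligible too. By \eqref{eq:negl}, both $\mathcal E_\eps(k_1)$ and $\mathcal E_\eps(k_2)$ equal $D(2/n)+o(1)M(1/n)$.
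\end{proof}

For the lower bound we use uniform local asymptotic normality, which follows from (A1) (Proposition 2.1.2 in \cite{BKRW1993}). Let $\theta_n\to\theta\in\Theta$ and $L_n(u)=\prod_if_{\theta_n+\eps u}(X_i)/f_{\theta_n}(X_i)$. There are statistics $Y_n$ such that, under $P_{\theta_n}$, we have $Y_n\xrightarrow{d}N(0,\Sigma(\theta))$ and
\[
L_n(u_n)-\Lambda_n(u)\xrightarrow{P}0\quad\text{whenever }u_n\to u,\qquad\text{where }
\Lambda_n(u)=\frac{\varphi_\theta(u-Y_n)}{\varphi_\theta(Y_n)} .
\]
The variables $L_n(u)$ have means at most one and their limit in law has mean one, so they are uniformly integrable. Hence $\E|L_n(u)-\Lambda_n(u)|\mathbf 1\{|Y_n|\le c\}\to0$ for each $c$, boundedly on bounded sets of $u$. It follows that for every $A$
\begin{equation}\label{eq:lan}
\int_{|u|\le A}|L_n(u)-\Lambda_n(u)|\,du\xrightarrow{P}0 .
\end{equation}

\begin{lemma}\label{lem:lower}
We have $B_n\ge\frac12D(2/n)-o(1)M(1/n)$, uniformly in $\gamma$ and $\mathcal H$.
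\end{lemma}
\begin{proof}
The number $B_n$ is the expected posterior variance of $\gamma$ under the prior $w$. Thus $2B_n=\E\|\gamma(\theta')-\gamma(\theta)\|^2$, where $\theta$ is drawn from $w$, the data from $P_\theta$, and $\theta'$ from the posterior. So $2B_n=\mathcal E_\eps(k)$ for $k(\theta,h)=w(\theta)b_n(\theta,h)$, where $b_n(\theta,\cdot)$ is the $P_\theta$-expectation of the posterior density of $(\theta'-\theta)/\eps$. By \eqref{eq:negl}, it is enough to prove that $w(\theta)(\varphi_{\theta,2}(h)-b_n(\theta,h))_+$ is negligible.

Suppose that it is not. Because of the Gaussian tails, there are $c>0$ and, along a subsequence, points $\theta_n\to\theta\in K$ and $h_n\to h$ such that
\begin{equation}\label{eq:contra}
w(\theta_n)\ge c\,w_\eps(\theta_n),\qquad b_n(\theta_n,h_n)\le\varphi_{\theta,2}(h)-c .
\end{equation}
By Lemma \ref{lem:weight}, the ratio $r_n(u)=w(\theta_n+\eps u)/w(\theta_n)$ tends to one locally uniformly and is at most $C(1+|u|)^2$. We have
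\[
b_n(\theta_n,h_n)=\E_{\theta_n}\frac{r_n(h_n)L_n(h_n)}{\int r_n(u)L_n(u)\,du}.
\]
For $A\ge1$ let $G=\{|\hat\theta_n-\theta_n|\le\eps A/2\}$. By (A2), $P_{\theta_n}(G^c)\le C/A$. Since $r_n(u)=0$ unless $\theta_n+\eps u\in K$, the moment of order $d+3$ gives
\[
\E_{\theta_n}\Big[\mathbf 1_G\int_{|u|>A}r_nL_n\,du\Big]\le\int_{|u|>A}r_n(u)\,P_{\theta_n+\eps u}(|T_n|\ge|u|/2)\,du\le C/A .
\]
Together with \eqref{eq:lan} and the tightness of $Y_n$, this shows that $\int r_nL_n\,du-\int\Lambda_n\,du\xrightarrow{P}0$. The ratio in the formula for $b_n$ is therefore $\varphi_\theta(h-Y_n)+o_P(1)$. By Fatou's lemma, $\liminf b_n(\theta_n,h_n)\ge\varphi_{\theta,2}(h)$, which contradicts \eqref{eq:contra}.
\end{proof}

We can now prove the doubling law.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). Uniformly in $\gamma$ and $\mathcal H$,
\begin{equation}\label{eq:main1}
B_n=\tfrac12D(2/n)+o(1)M(1/n),\qquad R_n(\bar\gamma_n)=B_n+o(1)M(1/n).
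\end{equation}
If (A3) holds as well, then, with the same uniformity,
\begin{equation}\label{eq:main2}
R_n(\hat\gamma_n)=D(1/n)+o(1)M(1/n).
\end{equation}
Consequently, for every nondegenerate $\gamma$,
\[
\frac{R_n(\bar\gamma_n)}{B_n}\to1\qquad\text{and, under (A3),}\qquad\frac{R_n(\hat\gamma_n)}{2B_{2n}}\to1 .
\]
\end{theorem}
\begin{proof}
Since $B_n\le R_n(\bar\gamma_n)$, Lemmas \ref{lem:upper} and \ref{lem:lower} give \eqref{eq:main1}. The risk $R_n(\hat\gamma_n)$ has the kernel $w(\theta)g_{n,\theta}(h)$, so (A3) and \eqref{eq:negl} give \eqref{eq:main2}. For nondegenerate $\gamma$, Lemma \ref{lem:mod} shows that $D(1/n)$, $D(2/n)$ and $M(1/n)$ have the same order. Thus $R_n(\bar\gamma_n)\sim B_n\sim\frac12D(2/n)$ and $R_n(\hat\gamma_n)\sim D(1/n)\sim2B_{2n}$.
\end{proof}

\begin{corollary}\label{cor:ratio}
Assume (A1)--(A3) and let $\gamma$ be nondegenerate. All limit points of $R_n(\hat\gamma_n)/B_n$ lie in $[1,2]$. If $B_n$ varies regularly with index $-H$, the ratio tends to $2^{1-H}$. In every model, each number in $[1,2]$ is the limit for some $\gamma$.
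\end{corollary}
\begin{proof}
The first two claims follow from Theorem \ref{thm:main} and $B_{2n}\le B_n$. The limit $1$ is obtained for $\gamma(\theta)=\theta$. For $0\le H<1$, take a probability measure $\nu$ on $(0,\infty)$ whose tail varies regularly with index $-2H$. Let $\gamma(\theta)$ be the function $r\mapsto(\cos\theta_1r,\sin\theta_1r)$ in $L^2(\nu;\R^2)$. Then
\[
D(t)=2\iint\big(1-e^{-t\Sigma_{11}(\theta)r^2/2}\big)\,\nu(dr)\,w(\theta)\,d\theta+o(t).
\]
By Karamata's theorem for Laplace transforms (Section XIII.5 in \cite{Feller1971}), $D$ varies regularly at zero with index $H$. Hence $B_n$ varies regularly with index $-H$.
\end{proof}

The second theorem describes all the functions for which nothing is lost by plugging in.

\begin{theorem}\label{thm:iff}
Assume (A1)--(A3) and let $\gamma$ be nondegenerate. The following conditions are equivalent:
\begin{itemize}
\item[(a)] $R_n(\hat\gamma_n)/B_n\to1$;
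\item[(b)] the function $U(r)=\int_{|\xi|\le r}|\xi|^2\,\|\widehat{v\gamma}(\xi)\|^2\,d\xi$ varies slowly as $r\to\infty$;
\item[(c)] the sequence $nB_n$ varies slowly.
\end{itemize}
\end{theorem}
\begin{proof}
We first check that (b) is equivalent to
\begin{equation}\label{eq:psi}
\Psi_2(t)=o(\Psi_1(t)),\qquad t\to0 .
\end{equation}
Put $V(r)=r^2\mu(|\xi|>r)$. Then $r^2\Psi_1(r^{-2})=U(r)+V(r)$ and, for $0<\eta<1$,
\[
V(r)\le r^2\Psi_2(r^{-2})\le\eta^2U(r)+[U(r)-U(\eta r)]+V(r).
\]
Under \eqref{eq:psi} we get $V=o(U)$. So $U(2r)-U(r)\le4V(r)=o(U(r))$, and the monotone function $U$ varies slowly. Conversely, under (b), dominated convergence gives
\[
V(r)\le\sum_{k\ge0}4^{-k}\big[U(2^{k+1}r)-U(2^kr)\big]=o(U(r)),
\]
and \eqref{eq:psi} follows because $\eta$ is arbitrary.

Next we relate $\Psi_2$ to second differences. For $s\in\R$ put
\begin{gather*}
\Delta_h^s\gamma(\theta)=\gamma(\theta+sh)-\gamma(\theta)-s[\gamma(\theta+h)-\gamma(\theta)],\\
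S_s(t)=\iint\|\Delta^s_{\sqrt t\,h}\gamma(\theta)\|^2\,\varphi_\theta(h)\,w(\theta)\,dh\,d\theta .
\end{gather*}
With $\eps=\sqrt t$,
\[
\Delta^s_{\eps h}(v\gamma)-v\Delta^s_{\eps h}\gamma
=[v(\cdot+s\eps h)-v]\,\gamma(\cdot+s\eps h)-s[v(\cdot+\eps h)-v]\,\gamma(\cdot+\eps h).
\]
After division by $\eps$, each of the two products converges in $L^2$ to $s(h\cdot\nabla v)\gamma$ and has norm at most $C|s||h|\,\|\gamma\|_2$. The Fourier multiplier of $\Delta^s_h$ is at most $C_s\min\{1,(h\cdot\xi)^2\}$ in modulus, and for $s=-1$ it equals $2\cos(h\cdot\xi)-2$. For a standard normal $Z$ we have $\E(1-\cos aZ)^2\asymp\min\{1,a^4\}$. Plancherel's theorem and the Gaussian comparison therefore give
\begin{equation}\label{eq:S}
S_s(t)\le C_s\Psi_2(t)+o(t),\qquad \Psi_2(t)\le CS_{-1}(t)+o(t).
\end{equation}

Assume (a). By Theorem \ref{thm:main}, $D(2/n)\sim2D(1/n)$. Applying this to $n$ and $2n$, we get $D(4t)\sim4D(t)$ along $t=1/(2n)$. The parallelogram law gives
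\[
S_{-1}(t)=4D(t)-\iint\|\gamma(\theta+\eps z)-\gamma(\theta-\eps z)\|^2\,\varphi_\theta(z)\,w(\theta)\,dz\,d\theta .
\]
The last integral is $\mathcal E_\eps(k)$ with $k(\theta,h)=w(\theta+\eps h/2)\,\varphi_{\theta+\eps h/2,4}(h)$. By Lemma \ref{lem:weight} and (A1), this kernel differs negligibly from $w(\theta)\varphi_{\theta,4}(h)$. Hence
\[
S_{-1}(t)=4D(t)-D(4t)+o(M(t))=o(\Psi_1(t))
\]
along our sequence, and \eqref{eq:S} gives \eqref{eq:psi} along it. The functions $\Psi_k$ are nondecreasing and $\Psi_1(2t)\le2\Psi_1(t)$, so \eqref{eq:psi} holds as $t\to0$. This proves (b).

Assume (b). By Minkowski's inequality, \eqref{eq:S} and \eqref{eq:psi}, for every $s>0$,
\[
|D(s^2t)^{1/2}-sD(t)^{1/2}|\le S_s(t)^{1/2}=o(D(t)^{1/2}).
\]
So $D$ varies regularly at zero with index one, and (c) follows from $B_n\sim\frac12D(2/n)$. Finally, (c) gives $2B_{2n}\sim B_n$, which is (a) by Theorem \ref{thm:main}.
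\end{proof}

\begin{remark}
Condition (b) does not involve the model. It says that $|\xi|$, distributed according to the normalised measure $\mu$, lies in the domain of attraction of the normal law (Section XVII.5 in \cite{Feller1971}). Since $nB_n\asymp n\Psi_1(1/n)\uparrow U(\infty)$, the rate $1/n$ is attainable exactly when $v\gamma$ belongs to the Sobolev space $H^1$, and then (b) holds. Thus, under the assumptions of Theorem \ref{thm:iff}, if any estimator has integrated risk $O(1/n)$, the plug-in estimator is asymptotically optimal.
\end{remark}

\begin{remark}\label{rem:noA3}
Let $\gamma$ be bounded and nondegenerate, let $K'\subset\Theta$ be a compact neighbourhood of $K$, and put $\Omega(r)=\int_{K'}\sup_{|h|\le r}\|\gamma(\theta+h)-\gamma(\theta)\|^2d\theta$. Suppose that $\Omega(r_n)=o(D(1/n))$ whenever $r_n=o(n^{-1/2})$. Then \eqref{eq:intro} and Theorem \ref{thm:iff} hold without (A3). Indeed, let $\tilde\theta_n$ be the estimator from Lemma \ref{lem:jitter}. Its density, averaged against $w$, is bounded uniformly for large $n$, and it leaves $K'$ with probability $o(1/n)$. Therefore
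\[
\int\E_\theta\|\gamma(\tilde\theta_n)-\gamma(\hat\theta_n)\|^2w(\theta)\,d\theta\le C\,\Omega(\tau_nn^{-1/2})+o(1/n)=o(D(1/n)),
\]
so that $R_n(\hat\gamma_n)\sim D(1/n)$, which is the only consequence of (A3) used for these two statements. This covers Lipschitz functions, among them the Weibull curves of \cite{P2023}. For $d=1$ it also covers real functions of bounded variation with a jump in $\{w>0\}$.
\end{remark}

\section{Quantile inequality curves}\label{sec:curves}
\subsection{Risk at a fixed parameter}
When the increments of $\gamma$ have a scaling limit, there is no need to integrate over $\theta$. Fix $\theta_0\in\Theta$ and numbers $a_n>0$, and put
\[
\ell_n(h,h')=a_n^{-1}\|\gamma(\theta_0+\eps h)-\gamma(\theta_0+\eps h')\|^2,\qquad \eps=n^{-1/2}.
\]
Consider the following condition.
\begin{itemize}
\item[(S)] We have $\ell_n(h,0)\le C(1+|h|)^2$. There is a convex even function $\ell$, homogeneous of degree $2H$, such that $\ell_n(h_n,h_n')\to\ell(h-h')$ whenever $h_n\to h$ and $h_n'\to h'$.
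\end{itemize}
Let $\kappa=\int\ell(h)\varphi_{\theta_0}(h)\,dh$ and $\MISE_\theta(\delta)=\E_\theta\|\delta-\gamma(\theta)\|^2$. The local maximal risk of a sequence of estimators is
\[
\mathcal L(\delta_n)=\lim_{A\to\infty}\liminf_{n\to\infty}\sup_{|h|\le A}a_n^{-1}\MISE_{\theta_0+\eps h}(\delta_n).
\]

\begin{lemma}\label{lem:local}
Assume (A1), (A2) and (S).
\begin{itemize}
\item[(i)] Uniformly for bounded $h$,
\[
a_n^{-1}\MISE_{\theta_0+\eps h}(\hat\gamma_n)\to\kappa,\qquad a_n^{-1}\MISE_{\theta_0+\eps h}(\bar\gamma_n)\to2^{H-1}\kappa .
\]
\item[(ii)] Every sequence of estimators has $\mathcal L(\delta_n)\ge2^{H-1}\kappa$.
\item[(iii)] If $\sqrt n(\tilde\theta_n-\theta_0)$ is tight under $P_{\theta_0}$, then $\mathcal L(\gamma(\tilde\theta_n))\ge\kappa$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $h_n\to h$. Under $P_{\theta_0+\eps h_n}$ the variables $\ell_n(h_n+T_n,h_n)$ are uniformly integrable and converge in law to $\ell(N)$, where $N\sim N(0,\Sigma(\theta_0))$. This gives the first limit. In the same way, both expectations on the right of \eqref{eq:bv}, divided by $a_n$, tend to $\E\ell(\sqrt2N)=2^H\kappa$.

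(ii) Give $h$ the uniform prior on the ball $\mathbb B=\{|h|\le A\}$, and take $L_n$ with $\theta_n=\theta_0$. The Bayes risk divided by $a_n$ is at least
\[
\frac1{2|\mathbb B|}\,\E_{\theta_0}\frac{\int_{\mathbb B}\int_{\mathbb B}\ell_n(h,h')L_n(h)L_n(h')\,dh\,dh'}{\int_{\mathbb B}L_n(h)\,dh}.
\]
By \eqref{eq:lan}, (S) and Fatou's lemma, its lower limit is at least
\[
\frac1{2|\mathbb B|}\int\frac{\int_{\mathbb B}\int_{\mathbb B}\ell(h-h')\varphi_{\theta_0}(h-y)\varphi_{\theta_0}(h'-y)\,dh\,dh'}{\int_{\mathbb B}\varphi_{\theta_0}(h-y)\,dh}\,dy .
\]
The denominator is at most one. So this is at least $\frac12\int\ell(z)\varphi_{\theta_0,2}(z)\,|\mathbb B\cap(\mathbb B-z)|/|\mathbb B|\,dz$, which tends to $2^{H-1}\kappa$ as $A\to\infty$.

(iii) By contiguity, $s_n=\sqrt n(\tilde\theta_n-\theta_0)$ is tight under each $P_{\theta_0+\eps h}$. Hence for every $c>0$
\begin{equation}\label{eq:trunc}
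a_n^{-1}\MISE_{\theta_0+\eps h}(\gamma(\tilde\theta_n))\ge\E_{\theta_0+\eps h}\min\{c,\ell(s_n-h)\}-o(1).
\end{equation}
The loss $\min\{c,\ell\}$ is bowl-shaped. The local asymptotic minimax theorem (Theorem 8.11 in \cite{vdV1998}) states that the supremum over finite sets $I$ of $\liminf_n\max_{h\in I}$ of the last expectation is at least $\E\min\{c,\ell(N)\}$. Let $c\to\infty$.
\end{proof}

\subsection{Curves with jumps}
From now on the observations are nonnegative, $F_\theta(0)<1/2$ for all $\theta$, $\mathcal H=L^2(0,1)$, and $\gamma(\theta)$ is $qZ(\cdot;Q_\theta)$ or $qD(\cdot;Q_\theta)$. We treat both curves together by writing
\[
\gamma(\theta)=1-y_\theta,\qquad y_\theta(p)=Q_\theta(p/2)/Q_\theta(b(p)),
\]
with $b(p)=(1+p)/2$ or $b(p)=1-p/2$. The curves are bounded by one. If $a_n\ge1/n$, it is therefore enough to check the inequality in (S) when $\theta_0+\eps h$ is in a fixed neighbourhood of $\theta_0$.

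Let $F=F_{\theta_0}$ and $Q=Q_{\theta_0}$, let $\dot l$ be the score at $\theta_0$, and put $m(u)=\int_0^u\dot l(Q(s))\,ds$. Thus $m(F(x))$ is the gradient of $F_\theta(x)$ at $\theta_0$, and $m(0)=m(1)=0$. The proof of the next theorem adapts Wiener's observation \cite{Wiener1924} that the quadratic variation of a function of bounded variation comes from its jumps.

\begin{theorem}\label{thm:jump}
Assume (A1) and (A2). Suppose that $Q$ is continuous at $1/2$ and that there is no $p\in(0,1)$ for which $Q$ jumps at both $p/2$ and $b(p)$. Let the curve $\gamma(\theta_0)$ have jumps $d_j$ at the points $p_j\in(0,1)$, and let $u_j\in\{p_j/2,b(p_j)\}$ be the level at which $Q$ jumps. Then the conclusions of Lemma \ref{lem:local} hold with $H=1/2$, $a_n=n^{-1/2}$ and
\[
\kappa=\sqrt{8/\pi}\,\sum_jd_j^2\,\big(m(u_j)^\top\Sigma(\theta_0)\,m(u_j)\big)^{1/2}.
\]
In particular, if $\kappa>0$, then $\MISE_{\theta_0}(\hat\gamma_{2n})\sim\MISE_{\theta_0}(\bar\gamma_n)$.
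\end{theorem}
\begin{proof}
We verify (S) with $\ell(h)=2\sum_jd_j^2|m(u_j)\cdot h|$. By (A1), $f_\theta$ is differentiable in $L^1$. Hence $\sup_x|F_\theta(x)-F(x)|\le C|\theta-\theta_0|$ and, for $h_n\to h$,
\begin{equation}\label{eq:cdf}
\sup_x|F_{\theta_0+\eps h_n}(x)-F(x)-\eps\,h\cdot m(F(x))|=o(\eps).
\end{equation}
Set $Q(u)=0$ for $u\le0$ and $Q(u)=\infty$ for $u\ge1$. If $\sup_x|F_\theta(x)-F(x)|\le\delta$, then
\begin{equation}\label{eq:sand}
Q(u-\delta)\le Q_\theta(u)\le Q(u+\delta),\qquad 0<u<1 .
\end{equation}
Choose $0<c_1<c_2$ such that $c_1\le Q_\theta(1/2)\le c_2$ for $\theta$ near $\theta_0$. For such $\theta$,
\[
y_\theta(p)=\min\{Q_\theta(p/2),c_2\}/\max\{Q_\theta(b(p)),c_1\}.
\]
Let $\nu$ be the finite measure on $[0,1]$ generated by the nondecreasing function $\min\{Q,c_2\}-1/\max\{Q,c_1\}$. By \eqref{eq:sand},
\begin{equation}\label{eq:osc}
|y_\theta(p)-y_{\theta_0}(p)|\le C\nu([p/2-\delta,p/2+\delta])+C\nu([b(p)-\delta,b(p)+\delta]).
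\end{equation}
The right side is bounded and its integral is $O(\delta)$. This gives the inequality in (S). The product formula for $y_{\theta_0}$ also shows that $\sum_j|d_j|<\infty$.

Let $h_n\to h$ and $h_n'\to h'$, and take $\delta=C'\eps$ with $C'>\max\{|h|,|h'|\}\sup|m|$. For $\eta>0$, let $\mathcal S$ consist of $0$, $1/2$, $1$ and the finitely many atoms of $\nu$ of mass at least $\eta$. For small $\delta$, each interval of length $2\delta$ which misses $\mathcal S$ has measure at most $2\eta$. So the points $p$ for which both intervals in \eqref{eq:osc} miss $\mathcal S$ contribute $O(\eta)$ to $\ell_n(h_n,h_n')$.

The other points have the form $p_*+\eps t$, with $|t|\le2C'$ and $p_*$ in a finite set. For $u\in[0,1]$ and $u+\eps s\in(0,1)$ we claim that
\[
Q_{\theta_0+\eps h_n}(u+\eps s)\to
\begin{cases}Q(u-),&s<h\cdot m(u),\\ Q(u+),&s>h\cdot m(u).\end{cases}
\]
Indeed, by \eqref{eq:sand} all limit points lie in $[Q(u-),Q(u+)]$. If $x$ is in the interior of this interval, then $F(x)=u$, and \eqref{eq:cdf} decides on which side of $x$ the quantile eventually lies.

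It follows that for $p_*=p_j$ the squared difference of the two curves at $p_*+\eps t$ tends to $d_j^2$ on a $t$-interval of length $2|m(u_j)\cdot(h-h')|$, and to zero for almost all other $t$. For the remaining $p_*$ it tends to zero almost everywhere. At $p_*\in\{0,1\}$ this uses $m(0)=m(1)=0$ and the continuity of $Q$ at $1/2$. Bounded convergence, followed by $\eta\to0$, proves (S). The formula for $\kappa$ follows from $\E|Z|=\sqrt{2/\pi}$.
\end{proof}

\begin{remark}
Theorem \ref{thm:jump} applies, with $\kappa>0$ and $\hat\theta_n$ the sample mean, to all but countably many Poisson means $\theta_0>\log2$. The excluded values solve $F_\theta(k)+F_\theta(l)=1$ or $F_\theta(l)-F_\theta(k)=1/2$ for some integers $k,l$, and none of these analytic equations holds identically. The jump at $p=2e^{-\theta_0}$ makes $\kappa$ positive. In this model the ML plug-in curve asymptotically needs twice as many observations as the averaged one.
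\end{remark}

\section{Weibull distribution with zeros}\label{sec:weibull}
Precipitation is one of the applications mentioned in \cite{P2023}, and such records often contain zeros. Let an observation equal zero with probability $\rho$, and otherwise follow the Weibull distribution $\mathcal W(\beta,\sigma)$ with shape $\beta$ and scale $\sigma$. The parameter $\theta=(\rho,\beta,\sigma)$ lies in an open box $\Theta$ with compact closure in $\Theta^*=(0,1/2)\times(0,\infty)^2$. Assumption (A1) holds, and $\Sigma_{11}(\theta)=\rho(1-\rho)$. With $\alpha=1/\beta$, the curves are given by
\begin{equation}\label{eq:wcurve}
y_\theta(p)=r_\rho(p)^\alpha,\qquad r_\rho(p)=\frac{\lambda_\rho(p/2)_+}{\lambda_\rho(b(p))},\qquad\lambda_\rho(u)=\log\frac{1-\rho}{1-u}.
\end{equation}

Let $\hat\theta_n$ be the ML estimator projected onto the closure of $\Theta$, and defined arbitrarily there if fewer than two observations are positive. Before projection it consists of the proportion $\hat\rho$ of zeros and the Weibull ML estimators computed from the positive observations. It satisfies (A2). Its asymptotic normality is classical, and is uniform because $\hat\beta/\beta$ and $\hat\beta\log(\hat\sigma/\sigma)$ are pivots given $\hat\rho$. For the moments, use bars for means over the positive observations. The likelihood equations are $1/\hat\beta=G(\hat\beta)$ and $\hat\sigma^{\hat\beta}=\overline{X^{\hat\beta}}$, where $G(s)=\overline{X^s\log X}/\overline{X^s}-\overline{\log X}$ is nondecreasing. Thus $|1/\hat\beta-1/\beta|\le|G(\beta)-1/\beta|$. Outside an event whose probability decays faster than any power of $n$, all the errors are then bounded by a constant times the deviations of finitely many sample means, and these have all moments.

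For $\theta_0=(\rho_0,\beta_0,\sigma_0)\in\Theta$ put $\alpha_0=1/\beta_0$ and
\[
c_0=\big[2(1-\rho_0)\,\lambda_{\rho_0}(b(2\rho_0))\big]^{-\alpha_0},\qquad
I_0=\int_\R\big[(t+1)_+^{\alpha_0}-t_+^{\alpha_0}\big]^2dt .
\]
The integral $I_0$, familiar from the construction of fractional Brownian motion \cite{MVN1968}, is finite exactly when $\beta_0>2$.

\begin{theorem}\label{thm:weibull}
In this model, for both $qZ$ and $qD$, the conclusions of Lemma \ref{lem:local} hold with $\kappa>0$ and the following values:
\begin{itemize}
\item if $\beta_0<2$, then $H=1$ and $a_n=1/n$;
\item if $\beta_0=2$, then $H=1$, $a_n=(\log n)/n$ and $\kappa=c_0^2\rho_0(1-\rho_0)/2$;
\item if $\beta_0>2$, then $H=1/2+1/\beta_0$, $a_n=n^{-H}$ and $\kappa=c_0^2I_0\,[4\rho_0(1-\rho_0)]^H\,\E|Z|^{2H}$, where $Z\sim N(0,1)$.
\end{itemize}
Hence the ML plug-in estimator is locally asymptotically minimax if and only if $\beta_0\le2$. For $\beta_0>2$, every estimator $\tilde\theta_n$ with values in $\Theta^*$ gives a plug-in curve with $\mathcal L(1-y_{\tilde\theta_n})\ge\kappa$, which is $2^{1/2-1/\beta_0}$ times the risk $\mathcal L(\bar\gamma_n)$.
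\end{theorem}
\begin{proof}
Since $0\le r_\rho\le1$, we have $|\partial_\alpha y_\theta|\le1/(e\alpha)$. The curve $y_\theta(p)$ is continuous in $\rho$ and vanishes for $p\le2\rho$. For $p>2\rho$,
\begin{equation}\label{eq:drho}
\partial_\rho y_\theta(p)=-\frac{\alpha\,y_\theta(p)\,(1-r_\rho(p))}{(1-\rho)\,\lambda_\rho(p/2)}=-2\alpha\,c(p,\theta)\,(p-2\rho)^{\alpha-1}.
\end{equation}
The last equality defines $c(p,\theta)$. This function is bounded for $\theta$ near $\theta_0$, because $\lambda_\rho(p/2)\asymp p-2\rho$ and $\lambda_\rho(b(p))\ge\lambda_\rho(1/2)>0$. It tends to $c_0$ as $(p,\theta)\to(2\rho_0,\theta_0)$.

Let $\beta_0<2$. Near $\theta_0$ the partial derivatives of $y_\theta$ are bounded in $L^q(0,1)$ for some $q>2$, and they converge almost everywhere when $\theta$ converges. Thus $\theta\mapsto y_\theta$ is continuously differentiable in $L^2$. So (S) holds with $a_n=1/n$ and a nonzero quadratic form $\ell$.

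Let $\beta_0\ge2$. Now $\eps^2=o(a_n)$, and changing $\beta$ by $\eps h_2$ changes the curve by $O(\eps|h_2|)$. In checking (S) we may therefore keep $\alpha=\alpha_0$. Integration of \eqref{eq:drho} shows that the curves with parameters $\rho$ and $\rho'$ differ by
\[
\tilde c\,\big[(p-2\rho)_+^{\alpha_0}-(p-2\rho')_+^{\alpha_0}\big],
\]
where $\tilde c$ is bounded and tends to $c_0$ as $(p,\rho,\rho')\to(2\rho_0,\rho_0,\rho_0)$. Put $\delta=2|\rho-\rho'|$ and let $\rho,\rho'\to\rho_0$. Outside any fixed neighbourhood of $2\rho_0$, the integral of the squared bracket is $O(\delta^2)$. Inside it, the integral is asymptotic to $I_0\delta^{1+2\alpha_0}$ if $\beta_0>2$, and to $\frac14\delta^2\log(1/\delta)$ if $\beta_0=2$. This gives both parts of (S), with $\ell(h)=c_0^2I_0|2h_1|^{2H}$ and $\ell(h)=c_0^2h_1^2/2$, respectively.

It remains to treat an arbitrary $\tilde\theta_n$ when $\beta_0>2$. Fix $h$ and take any deterministic sequence $\theta_n\in\Theta^*$, with coordinates $\rho_n$ and $\beta_n=1/\alpha_n$, along which
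\[
e_n=a_n^{-1}\|y_{\theta_n}-y_{\theta_0+\eps h}\|^2
\]
is bounded. Then $\|y_{\theta_n}-y_{\theta_0}\|^2=O(a_n)$. A limit point $(\rho_*,\alpha_*)\in[0,1/2]\times[0,\infty]$ of $(\rho_n,\alpha_n)$ yields a limit curve equal to zero for $p<2\rho_*$ and to $r_{\rho_*}^{\alpha_*}$ for $p>2\rho_*$. This curve must be $y_{\theta_0}$, so $(\rho_n,\alpha_n)\to(\rho_0,\alpha_0)$.

Between $2\rho_n$ and $2\rho_0$ one of the curves $y_{\theta_n}$, $y_{\theta_0}$ vanishes, and hence
\begin{equation}\label{eq:rho}
|\rho_n-\rho_0|^{1+2\max\{\alpha_n,\alpha_0\}}=O(a_n).
\end{equation}
In particular $\rho_n-\rho_0=O(\sqrt{a_n})$. On a closed interval inside $(2\rho_0,1)$, $\partial_\rho y_\theta$ is bounded and $\partial_\alpha y_\theta$ is bounded away from zero. Therefore $\alpha_n-\alpha_0=O(\sqrt{a_n})=o(1/\log n)$. Now \eqref{eq:rho} shows that $s_n=\sqrt n(\rho_n-\rho_0)$ is bounded. If $s_n\to s$ along a subsequence, then
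\[
\eps^{-\alpha_0}y_{\theta_n}(2\rho_0+\eps t)\to c_0(t-2s)_+^{\alpha_0},
\]
and the same holds for $y_{\theta_0+\eps h}$ with $h_1$ in place of $s$. Fatou's lemma gives $e_n\ge c_0^2I_0|2(s_n-h_1)|^{2H}-o(1)$.

This argument applies to every subsequence on which $e_n$ is bounded. So for each $c>0$, uniformly in $\theta\in\Theta^*$,
\[
a_n^{-1}\|y_\theta-y_{\theta_0+\eps h}\|^2\ge\min\{c,\ell(\sqrt n(\theta-\theta_0)-h)\}-o(1).
\]
Thus \eqref{eq:trunc} holds for $1-y_{\tilde\theta_n}$ without tightness, and we conclude as in Lemma \ref{lem:local}(iii).
\end{proof}

The last statement covers MD estimators and all bias corrections of the ML estimator. For $\beta_0>2$, the smaller constant can be reached without using the Weibull form at all. Let $F_n^+$ be the empirical cdf of the positive observations, and let $\tilde\rho=\hat\rho+Z\sqrt{\hat\rho(1-\hat\rho)/n}$ with $Z\sim N(0,1)$ independent of the data. Take the curve of the cdf $\tilde\rho+(1-\tilde\rho)F_n^+$ on $[0,\infty)$, or zero if $\tilde\rho\notin(0,1/2)$. Denote its average over $Z$ by $\tilde\gamma_n$.

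\begin{corollary}\label{cor:np}
In this model, if $\beta_0>2$, then
\[
\MISE_{\theta_0}(\tilde\gamma_n)/\MISE_{\theta_0}(\hat\gamma_n)\to2^{1/\beta_0-1/2}<1 .
\]
\end{corollary}
\begin{proof}
For $0\le x'\le z'$ and $z,z'>0$ we have $|x/z-x'/z'|\le(|x-x'|+|z-z'|)/z$. Hence the $L^2$ distance between two curves is at most twice the $L^2$ distance between the quantile functions, divided by the median of the first distribution. By Theorem 5.1 in \cite{BL2019}, for a sample of size $k$ from a cdf $G$ with density $g$, the expected squared $L^2$ error of the empirical quantile function is at most $\frac2{k+1}\int G(1-G)/g\,dx$. For $\mathcal W(\beta_0,\sigma_0)$ this integral is finite, because $\beta_0>2$.

With probability $1-O(1/n)$, both $\hat\rho$ and $\tilde\rho$ lie in a small fixed neighbourhood of $\rho_0$. So the expected squared distance between $\tilde\gamma_n$ and the average over $Z$ of $\gamma(\tilde\rho,\beta_0,\sigma_0)$ is $O(1/n)=o(a_n)$. By the calculation in Lemma \ref{lem:local}(i), the latter average has MISE asymptotic to $2^{H-1}\kappa a_n$.
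\end{proof}

\section{Conclusions}\label{sec:concl}
Under (A1)--(A3), the integrated risk of an efficient plug-in estimator of any nondegenerate square integrable function is asymptotically twice the optimal risk at the doubled sample size. In this setting the suggestion made in \cite{P2023} is correct exactly when the optimal risk has order $1/n$ up to a slowly varying factor, as it does for the ordinary Weibull curves. Otherwise the plug-in estimator is not optimal and can lose a factor of up to two, which the averaged estimator recovers.

Both cases occur for the quantile Zenga and $D$ curves. Under the conditions of Theorem \ref{thm:jump}, jumps whose positions move with the parameter cost the factor $\sqrt2$. For Weibull data with zeros, the change takes place at $\beta=2$. Above this value a nonparametric estimator has a smaller asymptotic MISE than the ML plug-in estimator in the correctly specified model.

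These results are asymptotic and concern squared error in a fixed finite dimension. They do not say how large the sample must be before the gain becomes visible.

\end{document}
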